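\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,hmargin=3cm,vmargin=3.3cm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
\renewcommand{\d}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\Split}{{\rm Split}}
\newcommand{\Kink}{{\rm Kink}}
\newcommand{\mart}{{\rm Mart}}
\newcommand{\two}{{\rm two}}
\newcommand{\sym}{{\rm sym}}
\newcommand{\hM}{\widehat M}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
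\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Parametric estimation without directions of steepest ascent]{Parametric estimation of Wasserstein risk functionals without directions of steepest ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider convex risk functionals that penalize the $p$-Wasserstein distance, $1<p<\infty$, from a reference measure on a separable Hilbert space, for losses whose local Lipschitz constant has growth of order $p-1$. Nendel and Sgarabottolo showed that deterministic shifts approximate such a functional up to $o(h)$, where $h$ is the level of uncertainty, if the loss has a measurable direction of steepest ascent. Without this hypothesis, we construct a one-parameter family of two-point perturbations, independent of the reference measure and the penalty, whose error is $O(h^p|\log h|^{p-1})$. The error is $O(e^{-c/h})$ if the lower slope of the loss is positive with positive probability. Deterministic shifts have error $o(h)$ if an explicit defect of the loss vanishes at the atoms of the reference measure. This condition is also necessary if the conclusion is required for all equivalent reference measures and all penalties. Finally, under a martingale constraint on $\R^d$, for continuous decaying densities and differences of convex Lipschitz losses, we compute the contribution of kinks. When it is nonzero, it has order $h^{p/(p+1)}$ on balls of radius $\sqrt h$, and symmetric coin flips miss a fixed fraction of it.

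\smallskip
\noindent\emph{Key words:} Risk measure, Wasserstein distance, parametric estimation, nonsmooth loss, concave majorant, martingale constraint

\smallskip
\noindent\emph{AMS 2020 Subject Classification:} Primary 90C31; Secondary 49Q22; 26B30; 91G70
\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be a risk factor with values in a separable Hilbert space $H$, and let $f\colon H\to\R$ be a loss function. If the distribution $\mu$ of $Y$ is only an estimate, one may replace the expected loss $\mu f=\int_H f\,\d\mu$ by
\begin{equation}\label{eq.I}
\cI(h)f:=\sup_{\nu\in\cP_p}\Big(\nu f-\phi_h\big(\cW_p(\mu,\nu)\big)\Big),\qquad \phi_h:=h\phi(\,\cdot\,/h).
\end{equation}
Here $\cW_p$ is the Wasserstein distance of order $p\in(1,\infty)$, $\phi$ is a penalty function, and $h>0$ measures the uncertainty. To compute \eqref{eq.I}, Nendel and Sgarabottolo \cite{NS} restrict the supremum to the laws $\mu_\theta$ of $Y+\theta(Y)$, with $\theta$ in a set $\Theta$ of vector fields:
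\begin{equation}\label{eq.ITheta}
\cI_\Theta(h)f:=\sup_{\theta\in\Theta}\Big(\mu_\theta f-\phi_h\big(\|\theta\|_{L_p(\mu;H)}\big)\Big).
\end{equation}
Their main result \cite[Theorems 2.5 and 2.7]{NS} concerns losses in the class $\Lip_p$, see \eqref{eq.Lipp}, that have a \emph{measurable direction of steepest ascent}. For these losses, they identify the limit of $(\cI(h)f-\mu f)/h$ and prove that
\begin{equation}\label{eq.approx}
\lim_{h\downarrow0}\frac{\cI(h)f-\cI_\Theta(h)f}{h}=0.
\end{equation}
The set $\Theta$ can be any dense subset of $L_p(\mu;H)$ containing $0$, or a single ray that depends only on $f$ and $p$. In the second case, a change of $\mu$ costs only a one-dimensional optimization.

In this article, we treat all $f\in\Lip_p$ and all $\mu\in\cP_p$. Theorem \ref{thm.curve} replaces the ray by a one-parameter family of perturbations, each of which sends every point to at most two points. The family still depends only on $f$ and $p$. No direction of steepest ascent is needed, and the error $o(h)$ improves to $O(h^p|\log h|^{p-1})$. It is exponentially small in $1/h$ unless the lower slope of $f$ vanishes $\mu$-almost everywhere.

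We then determine when deterministic shifts suffice. The answer is given by the \emph{splitting defect} $|f|_\Split(x)$, the first order advantage of random over deterministic displacements of the point $x$. For dense $\Theta$, Theorem \ref{thm.dense} shows that \eqref{eq.approx} holds if this defect vanishes at the atoms of $\mu$. No weaker condition yields \eqref{eq.approx} for all penalties and all reference measures equivalent to $\mu$. Moreover, if deterministic shifts suffice for all reference measures and penalties, then so does one fixed curve of vector fields, although a ray need not. For Wasserstein balls and $1$-Lipschitz losses, we also find the exact worst-case first order error for every $\mu$.

The expansion of \eqref{eq.I} on small balls was studied in \cite{BDOW} and, for piecewise smooth losses, in \cite{GCK}. Sauldubois \cite{Sau} obtains higher order expansions for smooth functionals and nonatomic $\mu$. Arbitrary deterministic shifts are known to be exact if $\mu$ is nonatomic, cf.\ \cite{Pra} and \cite[Proposition 3.2]{Sau}, if $f$ is concave \cite{GK}, or if the penalty is linear in the transport cost \cite{KNS}. The work closest to our method is that of Gao and Kleywegt \cite{GK}. They describe worst-case distributions by pointwise maximization with a Lagrange multiplier, show that at most one point of an empirical distribution has to be split, and derive approximations by robust programs. We use both the multiplier and the single split point. Bounding a duality gap by the lack of concavity of a few summands is an idea of Aubin and Ekeland \cite{AE}. The local growth functions in our definition of the defect, and least concave majorants of such functions, are used by Chu \cite{Chu} to bound the robust risk around empirical distributions. Our contribution is the measure-independent family with its error bounds, the criterion for \eqref{eq.approx}, and the sharp constant.

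Two constrained versions of \eqref{eq.I} are also studied in \cite{NS}. For the mean constraint, treated there for $p=2$ and $C^1$ losses, Theorem \ref{thm.mean} shows that dense sets of centered shifts suffice for every $p$ if $f$ is Fr\'echet differentiable at the atoms of $\mu$. For the martingale constraint, \cite[Theorem 2.9]{NS} gives a safety margin of order $h$ for $C^2$ losses, which is asymptotically attained by the symmetric coin flips $Y\pm\theta(Y)$. Both conclusions change for option payoffs. Theorem \ref{thm.mart} treats differences of convex Lipschitz functions on $\R^d$ and reference measures with a continuous, decaying density. It expresses the coefficient of $h^{p/(p+1)}$ on balls through a surface integral over the convex kinks. Biased coins attain this coefficient, and symmetric coins do so only if it is zero. The formula resembles the jump detection formula of Poliakovsky \cite{Pol} for a different nonlocal functional. Exact representations by finitely supported martingale kernels are given in \cite{KNS}. The constraint in \cite{JO,ST,Sau} is a different one: there the perturbed path measure, rather than the coupling, is a martingale.

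Section \ref{sec.main} contains the statements, Section \ref{sec.examples} the examples, and Section \ref{sec.proofs} the proofs. Appendix \ref{app} records a classical extreme point argument.

\section{Setup and main results}\label{sec.main}

Let $H\neq\{0\}$ be a separable Hilbert space, $p\in(1,\infty)$, and $q:=p/(p-1)$. We write $\cP_p$ for the Borel probability measures on $H$ with finite $p$-th moment, and fix $\mu\in\cP_p$. A \emph{penalty function} is a nondecreasing map $\phi\colon[0,\infty)\to[0,\infty]$ with $\phi(0)=0$. Except under the martingale constraint, we require, as in \cite{NS}, that
\begin{equation}\label{eq.growth}
\liminf_{v\to\infty}\phi(v)/v^p>0.
\end{equation}
A function $f\colon H\to\R$ belongs to $\Lip_p$ if
\begin{equation}\label{eq.Lipp}
|f(x)-f(y)|\le L\big(1+\max\{\|x\|,\|y\|\}\big)^{p-1}\|x-y\|\quad\text{for all }x,y\in H
\end{equation}
and some $L\geq 0$, which we take to be minimal.

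A \emph{displacement} is an $H$-valued random variable $\xi$, defined jointly with some $Y\sim\mu$, such that $\|\xi\|_p:=(\E\|\xi\|^p)^{1/p}<\infty$. Its \emph{gain} is $G(\xi):=\E[f(Y+\xi)-f(Y)]$. For a family $\cF$ of displacements containing $0$, let
\[
\cI_\cF(h)f:=\mu f+\sup_{\xi\in\cF}\big(G(\xi)-\phi_h(\|\xi\|_p)\big),\qquad
U_\cF(\eps):=\sup\big\{G(\xi)\,\big|\,\xi\in\cF,\ \|\xi\|_p\le\eps\big\}.
\]
We omit the index if $\cF$ consists of all displacements. Since optimal couplings exist, this agrees with \eqref{eq.I}. Identifying a vector field $\theta$ with $\theta(Y)$ gives \eqref{eq.ITheta}.

\subsection{The unconstrained case}

Let $f\in\Lip_p$. For $x\in H$ and $r\ge0$, put
\[
M_x(r):=\sup_{\|u\|\le r}f(x+u)-f(x),\qquad
\hM_x(r):=\sup_{\|\zeta\|_p\le r}\E f(x+\zeta)-f(x),
\]
where $\zeta$ ranges over $H$-valued random variables. As a function of $r^p$, $\hM_x$ is the least concave majorant of $M_x$, see Lemma \ref{lem.basic}. The local Lipschitz constant of \cite{NS} is $|f|_\Lip(x)=\limsup_{r\downarrow0}M_x(r)/r$. We call $\liminf_{r\downarrow0}M_x(r)/r$ the \emph{lower slope} of $f$ at $x$.

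\begin{definition}
The \emph{splitting defect} of $f\in\Lip_p$ at $x\in H$ is
\[
|f|_\Split(x):=\limsup_{r\downarrow0}\frac{\hM_x(r)-M_x(r)}{r}.
\]
\end{definition}

We now construct the parametric families. Let $t_0:=\frac12(p(L+1))^{1-q}$. For $t\in(0,t_0]$, put $\eta_t:=e^{-1/t}$, and let $R_t(x)$ be the maximizer over $r\ge0$ of
\begin{equation}\label{eq.Phi}
\Phi_t(x,r):=\hM_x(r)+\eta_tr-\frac{r^p}{pt^{p-1}}.
\end{equation}
The term $\eta_tr$ makes the maximizer unique and positive. Choose a Borel vector field $\theta_t$ with
\begin{equation}\label{eq.theta}
\|\theta_t(x)\|\le R_t(x),\qquad f\big(x+\theta_t(x)\big)-f(x)\ge M_x\big(R_t(x)\big)-\eta_tR_t(x),
\end{equation}
and a Borel probability kernel $\kappa_t$ such that $\kappa_t(x,\cdot\,)$ is supported on at most two points and
\begin{equation}\label{eq.kappa}
\begin{gathered}
\int_H\|u\|^p\,\kappa_t(x,\d u)\le R_t(x)^p,\\
\int_H f(x+u)\,\kappa_t(x,\d u)-f(x)\ge\hM_x\big(R_t(x)\big)-\eta_tR_t(x),
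\end{gathered}
\end{equation}
for all $x\in H$. These objects exist by Lemma \ref{lem.radius}, and they involve neither $\mu$ nor $\phi$. Let $\xi_t$ be the displacement with conditional law $\kappa_t(Y,\cdot\,)$, and set
\[
\Theta_f:=\{0\}\cup\{\theta_t\,|\,0<t\le t_0\},\qquad \Xi_f:=\{0\}\cup\{\xi_t\,|\,0<t\le t_0\}.
\]
The penalty enters our bounds through the finite number
\[
a:=\sup\big\{v\ge0\,\big|\,\phi(v)\le\big(1+\big\||f|_\Lip\big\|_{L_q(\mu)}\big)v\big\}.
\]

\begin{theorem}\label{thm.curve}
For every $f\in\Lip_p$, every $\mu\in\cP_p$, and every penalty function satisfying \eqref{eq.growth}, the following hold as $h\downarrow0$.
\begin{enumerate}[\rm a)]
\item $0\le\cI(h)f-\cI_{\Xi_f}(h)f=O\big(h^p|\log h|^{p-1}\big)$.
\item If the lower slope of $f$ is positive on a set of positive $\mu$-measure, then
\[
\cI(h)f-\cI_{\Xi_f}(h)f=O\big(e^{-c/h}\big)\quad\text{for some }c>0.
\]
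\item The deterministic family satisfies
\[
\limsup_{h\downarrow0}\frac{\cI(h)f-\cI_{\Theta_f}(h)f}{h}\le a\,\big\||f|_\Split\big\|_{L_q(\mu)}.
\]
\end{enumerate}
\end{theorem}

The constants in a) and b) may depend on $f$, $p$, $\mu$, and $\phi$. For a dense parameter set, the norm in c) can be replaced by the contribution of a single atom.

\begin{theorem}\label{thm.dense}
Let $\Theta$ be dense in $L_p(\mu;H)$ with $0\in\Theta$. For $f\in\Lip_p$, let
\[
\Gamma(f):=\limsup_{h\downarrow0}\frac{\cI(h)f-\cI_\Theta(h)f}{h}.
\]
\begin{enumerate}[\rm a)]
\item For every penalty function satisfying \eqref{eq.growth},
\[
\Gamma(f)\le a\,\sup_{x\in H}\mu(\{x\})^{1/q}\,|f|_\Split(x).
\]
\item If $\phi=\infty\cdot\id_{(1,\infty)}$, then, for all $x\in H$,
\[
\Gamma(f)\ge\mu(\{x\})^{1/q}\,|f|_\Split(x)-\big\||f|_\Lip\id_{H\setminus\{x\}}\big\|_{L_q(\mu)}.
\]
\item Let $\phi=\infty\cdot\id_{(1,\infty)}$, $\alpha:=\max_{x}\mu(\{x\})$, and $c_p:=(p-1)^{p-1}/p^p$. Then
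\[
\cI(h)f-\cI_\Theta(h)f\le c_p\,\alpha^{1/q}h
\]
for all $h>0$ and all $1$-Lipschitz $f$. For every $\mu$, the supremum of $\Gamma(f)$ over these $f$ equals $c_p\,\alpha^{1/q}$.
\end{enumerate}
\end{theorem}

By c), the randomization in Theorem \ref{thm.curve} a) cannot be avoided in general as soon as $\mu$ has an atom. Together, the two theorems give the following criteria.

\begin{corollary}\label{cor.iff}
Let $f\in\Lip_p$, and consider penalty functions satisfying \eqref{eq.growth}.
\begin{enumerate}[\rm a)]
\item The defect $|f|_\Split$ vanishes at all atoms of $\mu$ if and only if \eqref{eq.approx} holds for every reference measure in $\cP_p$ equivalent to $\mu$, every penalty function, and every dense parameter set containing $0$.
\item The following are equivalent.
\begin{enumerate}[\rm (i)]
\item $|f|_\Split$ vanishes identically.
\item \eqref{eq.approx} holds with $\Theta=\Theta_f$ for all $\mu\in\cP_p$ and all $\phi$.
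\item \eqref{eq.approx} holds with $\Theta=L_p(\mu;H)$ for all $\mu\in\cP_p$ and all $\phi$.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem.compare}
By Lemma \ref{lem.basic} b), $|f|_\Split(x)=0$ whenever $M_x(r)/r$ converges as $r\downarrow0$. A direction of steepest ascent in the sense of \cite[Definition 2.3]{NS} is a vector $v(x)$ of norm $0$ or $1$ with $(f(x+rv(x))-f(x))/r\to|f|_\Lip(x)$, and it forces this convergence. Hence, Theorem \ref{thm.dense} a) contains \cite[Theorem 2.7]{NS}. At such a point, $\Phi_t(x,ts)/t\to s|f|_\Lip(x)-s^p/p$ locally uniformly in $s$. Therefore $R_t(x)/t\to|f|_\Lip(x)^{q-1}$, which is the length of the vector field that spans the ray in \cite[Theorem 2.5]{NS}.
\end{remark}

\subsection{Mean constraint}

Let $\cI^{\rm Mean}(h)$ be given by \eqref{eq.I}, with $\nu$ restricted to measures that have the same mean as $\mu$. It corresponds to the family of all displacements with $\E\xi=0$.

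\begin{theorem}\label{thm.mean}
Assume \eqref{eq.growth}, and let $f\in\Lip_p$ be Fr\'echet differentiable at each atom of $\mu$. If $\Theta$ is a dense subset of $\{\theta\in L_p(\mu;H)\,|\,\int_H\theta\,\d\mu=0\}$ containing $0$, then
\[
\lim_{h\downarrow0}\frac{\cI^{\rm Mean}(h)f-\cI_\Theta(h)f}{h}=0.
\]
\end{theorem}

A vanishing splitting defect is not enough here. For $H=\R$, $f(x)=x^+$, $\mu=\delta_0$, and $\phi=\infty\cdot\id_{(1,\infty)}$, we have $\cI_\Theta(h)f=0$ and $\cI^{\rm Mean}(h)f\ge h/2$.

\subsection{Martingale constraint}

In this subsection, $H=\R^d$. We consider three classes $\cC$ of centered laws in $\cP_p$: the class $\mart$ of all of them, the class $\two$ of those supported on at most two points, and the class $\sym$ of the laws $\frac12(\delta_u+\delta_{-u})$. We write $U_\cC(\eps)$ for the supremum of $G(\xi)$ over all displacements with $\|\xi\|_p\le\eps$ whose conditional law given $Y$ lies in $\cC$.

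If $f$ is a difference of convex functions, its one-sided directional derivatives $f'(x;u)$ exist, and we put
\[
|f|_\Kink(x):=\sup_{\|u\|\le1}\big(f'(x;u)+f'(x;-u)\big).
\]
For $d=1$, this is the positive part of the jump of $f'$ at $x$. Let $\cH^{d-1}$ denote the Hausdorff measure of dimension $d-1$, and let $\beta:=2q-1=\frac{p+1}{p-1}$.

\begin{theorem}\label{thm.mart}
Assume that $\mu\in\cP_p$ has a continuous density $\rho$ on $\R^d$ such that $(1+\|x\|)^{d+1}\rho(x)$ is bounded. Let $f$ be a difference of two convex Lipschitz functions. Then
\[
N(f):=\bigg(\int_{\R^d}|f|_\Kink^\beta\,\rho\,\d\cH^{d-1}\bigg)^{1/\beta}
\]
is finite and, for $\cC\in\{\mart,\two,\sym\}$,
\begin{equation}\label{eq.kink}
\lim_{\eps\downarrow0}\frac{U_\cC(\eps)}{\eps^{2p/(p+1)}}=\beta\,(2q)^{-2/(p+1)}\,\gamma_\cC^{1/\beta}\,N(f),
\end{equation}
where
\[
\gamma_\mart=\gamma_\two=\frac2q\int_0^{1/2}m^q\big(m^{q-1}+(1-m)^{q-1}\big)\,\d m\;>\;\gamma_\sym=\frac{2^{1-2q}}{q^2}.
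\]
\end{theorem}

In our notation, the martingale functional of \cite[Section 2.3]{NS} and its parametric version with the full parameter set $L_p(\mu;\R^d)$ are
\begin{align*}
\cI^\mart(h)f&=\mu f+\sup_{\eps\ge0}\big(U_\mart(\eps)-\phi_h(\eps^2)\big),\\
\cI^\sym(h)f&=\mu f+\sup_{\eps\ge0}\big(U_\sym(\eps)-\phi_h(\eps^2)\big).
\end{align*}
Their difference is $o(h)$ for the smooth losses of \cite[Theorem 2.9]{NS}.

\begin{corollary}\label{cor.mart}
In the situation of Theorem \ref{thm.mart}, let $p>2$ and $N(f)>0$. Assume that $\liminf_{v\to\infty}\phi(v)/v^{p/2}>0$ and that $\phi(v_0)<\infty$ for some $v_0>0$. Then
\[
\liminf_{h\downarrow0}\frac{\cI^\mart(h)f-\cI^\sym(h)f}{h^{p/(p+1)}}>0.
\]
\end{corollary}

\section{Examples and applications}\label{sec.examples}

In the first three examples, $|f|_\Split$ vanishes identically, so that Corollary \ref{cor.iff} b) applies, but there is no direction of steepest ascent at $0$.

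\subsection{Convex losses in infinite dimensions}
If $f\in\Lip_p$ is convex, then so is $M_x$. Hence $M_x(r)/r$ converges, and the defect vanishes. The function $f(x)=\sup_n(1-1/n)x_n$ on $\ell^2$ has $|f|_\Lip(0)=1$, whereas $f'(0;u)<1$ for every unit vector $u$.

\subsection{A loss for which no ray suffices}
In polar coordinates on $\R^2$, let $f(r,\omega)=r\cos(\omega-\log r)$, with $f(0)=0$. This function is Lipschitz, it is smooth away from $0$, and $M_0(r)=r$. For $\mu=\delta_0$ and $\phi=\infty\cdot\id_{(1,\infty)}$, we get $\cI(h)f=h$. The ray with angle $\omega$ yields at most $e^{-\pi/2}h$ whenever $\cos(\omega-\log h)=-1$. Thus \eqref{eq.approx} fails for every ray, and holds for $\Theta_f$.

\subsection{A loss without a first order coefficient}
On $\R$, let $f(x)=\psi(|x|)$, where $\psi(r)=r\big(1+\frac1{2q}\sin\log r\big)$ and $\psi(0)=0$. Then
\[
\psi'(r)\ge1-\frac1{\sqrt2\,q}>\frac1p,\qquad r\psi''(r)\le\frac1{\sqrt2\,q}<(p-1)\psi'(r).
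\]
Hence $\psi$ is increasing and concave in $r^p$, so that $M_0=\hM_0=\psi$. With $\mu$ and $\phi$ as before, $(\cI(h)f-\mu f)/h=\psi(h)/h$ has no limit. The approximation \eqref{eq.approx} therefore extends to losses for which the limit formula in \cite[Theorem 2.5]{NS} fails.

\subsection{The bull spread}
In \cite[Section 4.6]{NS}, symmetric coin flips are applied numerically, with a heuristic justification, to $f(x)=(x-K_1)^+-(x-K_2)^+$, where $0<K_1<K_2$, $p=3$, and $\mu$ is log-normal. Theorem \ref{thm.mart} applies with $\beta=2$, $N(f)=\sqrt{\rho(K_1)}$, $\gamma_\mart=\pi/24$, and $\gamma_\sym=1/9$. For $\phi=\infty\cdot\id_{(v_0,\infty)}$ with $v_0>0$, it gives
\[
\cI^\mart(h)f=\mu f+\sqrt{\frac{\pi\rho(K_1)}{18}}\,(v_0h)^{3/4}+o\big(h^{3/4}\big).
\]
The same formula holds for $-f$, with $K_2$ in place of $K_1$. Symmetric coins asymptotically capture the fraction $\sqrt{8/(3\pi)}\approx0.92$ of either margin. Allowing the bias of the coin to depend on $Y$ recovers the full leading term.

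\section{Proofs}\label{sec.proofs}

We start with three lemmas for a fixed $f\in\Lip_p$. By the inequalities of H\"older and Minkowski,
\begin{equation}\label{eq.holder}
\E|f(X+\zeta)-f(X)|\le L\|\zeta\|_p\big(1+\|X\|_p+\|\zeta\|_p\big)^{p-1}
\end{equation}
for all $p$-integrable $X$ and $\zeta$. In particular, $G$ is continuous with respect to $\|\cdot\|_p$.

\begin{lemma}\label{lem.basic}\leavevmode
\begin{enumerate}[\rm a)]
\item We have $0\le M_x(r)\le\hM_x(r)\le Lr(1+\|x\|+r)^{p-1}$. The function $s\mapsto\hM_x(s^{1/p})$ is the least concave majorant of $s\mapsto M_x(s^{1/p})$, and random variables with at most two values suffice in the definition of $\hM$. Both $M$ and $\hM$ are Borel in $(x,r)$, and $\hM$ is continuous in $r$.
\item We have $\limsup_{r\downarrow0}\hM_x(r)/r=|f|_\Lip(x)$. Hence, $|f|_\Split(x)$ is at most the difference between $|f|_\Lip(x)$ and the lower slope at $x$.
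\item For a Borel set $B\subset H$, let $U^B(\eps)$ be the supremum of $G(\xi\id_{\{Y\in B\}})$ over $\|\xi\|_p\le\eps$. Then $\limsup_{\eps\downarrow0}U^B(\eps)/\eps\le\||f|_\Lip\id_B\|_{L_q(\mu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The bound follows from \eqref{eq.holder}. Mixing laws shows that $\hM_x$ is concave in $r^p$, and with the bound this gives continuity. The least concave majorant is nonnegative on $[0,\infty)$, hence nondecreasing, so it dominates $s\mapsto\hM_x(s^{1/p})$ by Jensen's inequality. The two functions thus agree. In one variable, the least concave majorant is the supremum of convex combinations of two values, so two-valued random variables suffice. Consequently, $\hM_x(r)+f(x)$ is the supremum of
\begin{equation}\label{eq.twopoint}
wf(x+ru)+(1-w)f(x+ru')
\end{equation}
over any fixed dense sequence in
\[
Z:=\big\{(w,u,u')\in[0,1]\times H\times H\,\big|\,w\|u\|^p+(1-w)\|u'\|^p\le1\big\}.
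\]
Hence $\hM$ is Borel. For $M$, use a dense sequence in the unit ball.

b), c) For $\delta\in(0,1)$, let $\Lambda_\delta(x):=\sup\{M_x(r)/r\,|\,0<r\le\delta(1+\|x\|)\}$. This function is lower semicontinuous, is bounded by $L(2+2\|x\|)^{p-1}\in L_q(\mu)$, and decreases to $|f|_\Lip$ as $\delta\downarrow0$. Distinguishing whether $\|u\|\le\delta(1+\|x\|)$ or not, we obtain
\[
f(x+u)-f(x)\le\Lambda_\delta(x)\|u\|+L(1+1/\delta)^{p-1}\|u\|^p.
\]
Take expectations, apply H\"older's inequality, and let first $r$ or $\eps$ and then $\delta$ tend to zero.
\end{proof}

Part c) is essentially the upper estimate in the proof of \cite[Theorem 2.5]{NS}. The next lemma is a variant of \cite[Lemma 5.1]{NS}.

\begin{lemma}\label{lem.balls}
Assume \eqref{eq.growth}, and let $0\in\cF\subset\cF'$ be families of displacements. For all sufficiently small $h>0$, $\cI_{\cF'}(h)f$ is finite and
\[
0\le\cI_{\cF'}(h)f-\cI_\cF(h)f\le\sup_{0\le\eps\le ah}\big(U_{\cF'}(\eps)-U_\cF(\eps)\big).
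\]
\end{lemma}

\begin{proof}
Since $\phi$ is nondecreasing,
\[
\cI_\cF(h)f-\mu f=\sup_{v\ge0}\big(U_\cF(hv)-h\phi(v)\big),
\]
and likewise for $\cF'$. The value at $v=0$ is zero. It therefore suffices to show that, for small $h$, the inequality $U(hv)>h\phi(v)$ implies $v\le a$. By \eqref{eq.holder}, it implies $\phi(v)<Lv(1+\|Y\|_p+hv)^{p-1}$. By \eqref{eq.growth}, for small $h$, such $v$ are bounded by a constant $v_1$ independent of $h$. By Lemma \ref{lem.basic} c), $U(hv)\le(1+\||f|_\Lip\|_{L_q(\mu)})hv$ for all $v\le v_1$ and small $h$. Thus $v\le a$.
\end{proof}

\begin{lemma}\label{lem.radius}
For $t\in(0,t_0]$, the function \eqref{eq.Phi} has a unique maximizer $R_t(x)$. It is Borel in $x$, continuous in $t$, and satisfies
\begin{equation}\label{eq.R}
t\eta_t^{q-1}\le R_t(x)\le\frac t{t_0}(1+\|x\|).
\end{equation}
Moreover, $\theta_t$ and $\kappa_t$ as in \eqref{eq.theta} and \eqref{eq.kappa} exist.
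\end{lemma}

\begin{proof}
The function $\Phi_t(x,\cdot\,)$ is continuous, vanishes at $0$, and is strictly concave in $r^p$. If $\Phi_t(x,r)\ge0$, then Lemma \ref{lem.basic} a) and $\eta_t\le1$ give $r\le\frac t{2t_0}(1+\|x\|+r)$. This yields existence, uniqueness, and the upper bound in \eqref{eq.R}. The lower bound holds because $\hM_x$ is nondecreasing and $\eta_tr-r^p/(pt^{p-1})$ is strictly increasing on $[0,t\eta_t^{q-1}]$.

If $t_n\to t$, every limit point of the bounded sequence $R_{t_n}(x)$ maximizes $\Phi_t(x,\cdot\,)$, which proves continuity. For $s\ge0$, we have $R_t(x)>s$ if and only if $\Phi_t(x,r)>\Phi_t(x,s)$ for some rational $r>s$. Hence $R_t$ is Borel.

Finally, put $r=R_t(x)$, and take the first element $(w,u,u')$ of the dense sequence in $Z$ for which \eqref{eq.twopoint} is within $\eta_tr>0$ of its supremum. Then $\kappa_t(x,\cdot\,):=w\delta_{ru}+(1-w)\delta_{ru'}$ is a Borel kernel satisfying \eqref{eq.kappa}. The same selection in the unit ball gives $\theta_t$.
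\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.curve}]
By Lemma \ref{lem.radius} and dominated convergence, $t\mapsto\|R_t\|_{L_p(\mu)}$ is continuous and positive, and tends to zero as $t\downarrow0$. For each small $\eps>0$, we can thus choose $t=t(\eps)$ with $\|R_t\|_{L_p(\mu)}=\eps$. By \eqref{eq.R},
\begin{equation}\label{eq.teps}
t\eta_t^{q-1}\le\eps,
\end{equation}
so $t(\eps)\to0$ as $\eps\downarrow0$. Every displacement $\xi$ satisfies
\[
f(Y+\xi)-f(Y)\le\hM_Y(\|\xi\|)\le\Phi_t\big(Y,R_t(Y)\big)+\frac{\|\xi\|^p}{pt^{p-1}}.
\]
Therefore,
\begin{equation}\label{eq.dual}
U(s)\le\int_H\Phi_t\big(y,R_t(y)\big)\,\mu(\d y)+\frac{s^p}{pt^{p-1}}\quad\text{for all }s\ge0.
\end{equation}
For $s=\eps$, the $p$-th powers cancel, and $U(\eps)\le\int_H\hM_y(R_t(y))\,\mu(\d y)+\eta_t\eps$. Both $\xi_t$ and $\theta_t(Y)$ have norm at most $\eps$. Hence, by \eqref{eq.kappa}, \eqref{eq.theta}, and H\"older's inequality,
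\begin{align}
U(\eps)-U_{\Xi_f}(\eps)&\le2\eta_t\eps,\label{eq.err1}\\
U(\eps)-U_{\Theta_f}(\eps)&\le2\eta_t\eps+\eps\|e_t\|_{L_q(\mu)},\qquad e_t(y):=\frac{(\hM_y-M_y)(R_t(y))}{R_t(y)}.\label{eq.err2}
\end{align}

a) If $1/t\ge(p-1)|\log\eps|$, then $\eta_t\le\eps^{p-1}$. Otherwise, \eqref{eq.teps} gives
\[
\eta_t\le(\eps/t)^{p-1}\le\big((p-1)\eps|\log\eps|\big)^{p-1}.
\]
The right-hand side of \eqref{eq.err1} is thus $O(\eps^p|\log\eps|^{p-1})$, and Lemma \ref{lem.balls} applies.

b) The selection used in Lemma \ref{lem.radius} shows that $U(s)\ge\int_HM_y(s)\,\mu(\d y)$. By Fatou's lemma, there is $b>0$ with $U(s)\ge bs$ for small $s$. Inserting $s=b^{q-1}t$ in \eqref{eq.dual}, and using Lemma \ref{lem.basic} a) and \eqref{eq.R}, we find
\[
\frac{b^qt}q\le\int_H\Phi_t\big(y,R_t(y)\big)\,\mu(\d y)\le(L+1)\big(2+2\|Y\|_p\big)^{p-1}\eps.
\]
Thus $t\le C\eps$ and $\eta_t\le e^{-1/(C\eps)}$ for a constant $C$. Now use \eqref{eq.err1} and Lemma \ref{lem.balls}.

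c) We have $0\le e_t(y)\le L(2+2\|y\|)^{p-1}$ and $\limsup_{t\downarrow0}e_t(y)\le|f|_\Split(y)$. The claim follows from the reverse Fatou lemma, \eqref{eq.err2}, and Lemma \ref{lem.balls}.
\end{proof}

In the next proofs, $A$ is the set of atoms of $\mu$, and $\alpha_x:=\mu(\{x\})$.

\begin{proof}[Proof of Theorem \ref{thm.dense}]
Let $V:=U_{L_p(\mu;H)}$. Since $G$ is continuous and $\Theta$ is dense in every open ball, $U_\Theta=V$. We first show that, for $\eps>0$,
\begin{equation}\label{eq.oneatom}
\frac{U(\eps)-V(\eps)}\eps\le\sup_{x\in A}\;\alpha_x^{1/q}\sup_{0<r\le\eps\alpha_x^{-1/p}}\frac{\hM_x(r)-M_x(r)}r,
\end{equation}
where $\sup\emptyset=0$. By approximation and rescaling, displacements with finitely many values suffice in the definition of $U(\eps)$. By Lemma \ref{lem.extreme}, applied with the single function $\|\cdot\|^p$, we may further assume that $\xi$ is a function of $Y$, except possibly on $\{Y=x\}$ for one $x\in A$. Let $r^p:=\E[\|\xi\|^p\,|\,Y=x]$, so that $\alpha_xr^p\le\eps^p$. On $\{Y=x\}$, replace $\xi$ by a vector of norm at most $r$ that almost attains $M_x(r)$. The result is a deterministic shift of norm at most $\eps$. Hence
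\[
G(\xi)\le V(\eps)+\alpha_x\big(\hM_x(r)-M_x(r)\big).
\]
Since $\alpha_xr\le\eps\alpha_x^{1/q}$, this proves \eqref{eq.oneatom}.

a) By Lemma \ref{lem.basic} a), the term of \eqref{eq.oneatom} that belongs to $x$ is at most
\[
L\big(\alpha_x^{1/p}(1+\|x\|)+\eps\big)^{p-1}.
\]
Let $\delta>0$. As $\sum_{x\in A}\alpha_x(1+\|x\|)^p<\infty$, this is at most $L(\delta+\eps)^{p-1}$ outside a finite set of atoms that does not depend on $\eps$. For each of the remaining atoms, the term converges to $\alpha_x^{1/q}|f|_\Split(x)$ as $\eps\downarrow0$. Let $\eps\downarrow0$ and then $\delta\downarrow0$, and apply Lemma \ref{lem.balls}.

b) For this penalty, $\cI(h)f-\cI_\Theta(h)f=U(h)-V(h)$. We may assume that $x\in A$. Let $r:=h\alpha_x^{-1/p}$. Moving only the atom $x$ gives $U(h)\ge\alpha_x\hM_x(r)$. A vector field of norm at most $h$ satisfies $\|\theta(x)\|\le r$, so $V(h)\le\alpha_xM_x(r)+U^{H\setminus\{x\}}(h)$. Subtract, divide by $h$, and use Lemma \ref{lem.basic} c).

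c) The maximum of $(s-1)/s^p$ over $s\ge1$ is attained at $s=q$ and equals $c_p$. If $f$ is $1$-Lipschitz, then $M_x$ is nondecreasing and $1$-Lipschitz. Thus, for $r>0$ and $s\ge0$,
\[
M_x(s)\le M_x(r)+(s-r)^+\le M_x(r)+c_pr^{1-p}s^p.
\]
Taking expectations gives $\hM_x(r)\le M_x(r)+c_pr$, and \eqref{eq.oneatom} yields the upper bound.

For sharpness, we may assume $\alpha>0$. Let $x$ be an atom of mass $\alpha$, choose $r_n>0$ with $(2q-1)r_{n+1}<r_n$ and $r_{n+1}/r_n\to0$, and put
\[
f(y):=\sum_{n\ge1}\Big((q-1)r_n-\big|\|y-x\|-qr_n\big|\Big)^+.
\]
The summands are supported on the disjoint shells $r_n\le\|y-x\|\le(2q-1)r_n$. Hence $f$ is $1$-Lipschitz, and $M_x(r_n)=(q-1)r_{n+1}=o(r_n)$. Moving by the distance $qr_n$ with probability $q^{-p}$ shows that $\hM_x(r_n)\ge c_pr_n$. Thus $|f|_\Split(x)=c_p$, and b) gives
\[
\Gamma(f)\ge c_p\alpha^{1/q}-\mu\big(\{y\,|\,0<\|y-x\|\le(2q-1)r_1\}\big)^{1/q}.
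\]
The last term tends to zero with $r_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.iff}]
a) Equivalent measures have the same atoms, so sufficiency follows from Theorem \ref{thm.dense} a). Conversely, let $x\in A$ with $|f|_\Split(x)>0$. For $s\in(0,1)$, the measure $(1-s)\delta_x+s\mu$ is equivalent to $\mu$. For this measure, the lower bound in Theorem \ref{thm.dense} b) is at least
\[
(1-s)^{1/q}|f|_\Split(x)-s^{1/q}\big\||f|_\Lip\big\|_{L_q(\mu)},
\]
which is positive for small $s$.

b) Theorem \ref{thm.curve} c) shows that (i) implies (ii), and (ii) implies (iii) since $\Theta_f\subset L_p(\mu;H)$. Theorem \ref{thm.dense} b) with $\mu=\delta_x$ shows that (iii) implies (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.mean}]
By Lemma \ref{lem.balls} and density, it suffices to find, for each centered $\xi$ with $\|\xi\|_p\le\eps$, a centered vector field of norm at most $\eps$ and gain at least $G(\xi)-o(\eps)$, uniformly in $\xi$. After approximating, recentering, and rescaling, we may assume that $\xi$ has finitely many values. Apply Lemma \ref{lem.extreme} with $\|\cdot\|^p$ and the coordinate functions on the span of these values. We may then also assume that $\xi$ is a function of $Y$ on $\{Y\notin A\}$.

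The field $\theta(Y):=\E[\xi\,|\,Y]$ is centered and has norm at most $\eps$. For $x\in A$, let $\zeta_x$ have the conditional law of $\xi$ given $Y=x$. Then $\sum_{x\in A}\alpha_x\|\zeta_x\|_p^p\le\eps^p$ and
\[
G(\xi)-G\big(\theta(Y)\big)=\sum_{x\in A}\alpha_x\big(\E f(x+\zeta_x)-f(x+\E\zeta_x)\big).
\]
For $x\in A$ and $\delta>0$, differentiability and \eqref{eq.Lipp} give a constant $C_{x,\delta}$ with
\[
|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\delta\|u\|+C_{x,\delta}\|u\|^p\quad\text{for all }u\in H.
\]
The summand for $x$ is thus at most $2\delta\eps+2C_{x,\delta}\eps^p$. For a finite set $A_0\subset A$, the estimate \eqref{eq.holder} and the inequalities of H\"older and Minkowski bound the sum over $A\setminus A_0$ by
\[
2L\eps\bigg(\Big(\sum_{x\in A\setminus A_0}\alpha_x(1+\|x\|)^p\Big)^{1/p}+\eps\bigg)^{p-1}.
\]
Divide by $\eps$, and let $\eps\downarrow0$, $\delta\downarrow0$, and $A_0\uparrow A$, in this order.
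\end{proof}

For Theorem \ref{thm.mart}, we use the following standard facts. Here $B(x,r)$ is an open ball in $\R^d$. The gradient of a convex function is in $BV_{\rm loc}$, and its Laplacian is a nonnegative Radon measure \cite[Section 6.3]{EG}. Let $v$ be a vector-valued $BV_{\rm loc}$ function with approximate jump set $J$, unit normal $n$, and traces $v^+\ne v^-$. By definition, for $x\in J$, the functions $v(x+r\,\cdot\,)$ converge in $L^1_{\rm loc}$ to $v^\pm(x)$ on the half-spaces $\{\pm\langle\,\cdot\,,n(x)\rangle>0\}$. Moreover:
\begin{enumerate}[(F1)]
\item On $J$, $Dv=(v^+-v^-)\otimes n\,\cH^{d-1}$. At $\cH^{d-1}$-almost every $x\notin J$, the functions $v(x+r\,\cdot\,)$ converge in $L^1_{\rm loc}$ to a constant \cite[Theorem 3.78]{AFP}.
\item For $|Dv|$-almost every $x\notin J$, we have $r^{1-d}|Dv|(B(x,r))\to0$. Indeed, the set where the upper limit is positive is $\sigma$-finite for $\cH^{d-1}$ \cite[Theorem 2.56]{AFP}, and $|Dv|$ does not charge such sets outside $J$ \cite[Proposition 3.92]{AFP}.
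\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm.mart}]
Fix the class $\cC$. Write $f=f_1-f_2$ with $f_1,f_2$ convex and Lipschitz. Let $F:=f_1+f_2$ and $\sigma:=\Delta F$. Let $\ell>0$ be a Lipschitz constant for both $f$ and $F$, and put $b:=(2p\ell)^{q-1}$. For a Lipschitz function $\psi$ and $r>0$, define
\[
Q_r\psi(y):=\sup_\zeta\E\bigg[\frac{\psi(y+r\zeta)-\psi(y)}r-\frac{\|\zeta\|^p}p\bigg]\ge0,
\]
where the law of $\zeta$ ranges over $\cC$. If $\psi$ is $\ell$-Lipschitz, the supremum can be restricted to $\|\zeta\|_p\le b$. In the first three steps, we prove that
\begin{equation}\label{eq.lagrange}
\lim_{r\downarrow0}\frac1r\int_{\R^d}Q_rf\,\d\mu=S:=\gamma_\cC N(f)^\beta<\infty.
\end{equation}
Constants $C$ may change from line to line, but depend neither on $r$ nor on the point considered.

\smallskip
\emph{Step 1: a single kink.} Let $\tau:=Q_1\psi$ for $\psi(x)=x^+$ on $\R$. Since linear functions do not affect $Q_1$, the function $\tau$ is even. Thus, for $z\ge0$,
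\[
\tau(z)=\sup_\zeta\E\big[(\zeta-z)^+-|\zeta|^p/p\big].
\]
For $m\in[0,\frac12]$ and $x\in\R$, Young's inequality gives
\begin{equation}\label{eq.young}
(x-z)^+-\frac{|x|^p}p-mx\le\max\Big\{\frac{m^q}q,\frac{(1-m)^q}q-z\Big\}.
\end{equation}
With $m=0$, we get $\tau(z)=0$ for $z\ge1/q$. For $z<1/q$, there is a unique $m\in(0,\frac12]$ with $z=((1-m)^q-m^q)/q$. Then \eqref{eq.young} is an equality at $x=-m^{q-1}$ and at $x=(1-m)^{q-1}$, and these two points carry a centered law. Hence $\tau(z)=m^q/q$ for $\cC=\mart$ and for $\cC=\two$. Substituting $m$ for $z$ gives $\int_\R\tau\,\d z=\gamma_\cC$. For $\cC=\sym$,
\[
\tau(z)=\sup_{s\ge0}\Big(\frac{(s-z)^+}2-\frac{s^p}p\Big)=\Big(\frac{2^{-q}}q-\frac z2\Big)^+,
\]
and again $\int_\R\tau\,\d z=\gamma_\cC$. This profile is bounded by the previous one. It vanishes on $[2^{1-q}/q,1/q)$, where the previous one is positive. Therefore $\gamma_\sym<\gamma_\mart$.

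Now let $\psi(w)=\langle e,w\rangle+j\langle w,n\rangle^+$ on $\R^d$, with $e\in\R^d$, $j\in\R$, and $\|n\|=1$. If $j\le0$, then $Q_1\psi=0$ by Jensen's inequality. If $j>0$, we project $\zeta$ onto $\R n$, which preserves $\cC$ and does not increase the cost. Rescaling then gives
\begin{equation}\label{eq.profile}
Q_1\psi(w)=\tau_j(\langle w,n\rangle),\qquad\tau_j(z):=j^q\tau(j^{1-q}z),\qquad\int_\R\tau_j\,\d z=\gamma_\cC\,j^\beta.
\end{equation}
We put $\tau_j:=0$ for $j\le0$. For $j\le2\ell$, the support of $\tau_j$ lies in $[-b,b]$.

\smallskip
\emph{Step 2: a pointwise bound.} Let $D_r(y):=r^{1-d}\sigma(B(y,2br))$. We claim that
\begin{equation}\label{eq.pointwise}
D_r(y)\le C\quad\text{and}\quad Q_rf(y)\le CD_r(y)^q\quad\text{for all }y\in\R^d,\ r>0.
\end{equation}
Choose a subgradient $e$ of $F$ at $y$, and let $g(u):=F(y+u)-F(y)-\langle e,u\rangle$. This function is nonnegative, convex, and $2\ell$-Lipschitz, with $g(0)=0$. Testing $\Delta g$ with $\frac12(R^2-\|u\|^2)^+$ gives
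\begin{equation}\label{eq.parts}
\int_{B(0,R)}\langle\nabla g(u),u\rangle\,\d u=\frac12\int_{B(y,R)}\big(R^2-\|x-y\|^2\big)\,\sigma(\d x).
\end{equation}
The left-hand side is at most $CR^{d+1}$. With $R=4br$, this proves the first bound.

By convexity, $g(u)\le\langle\nabla g(u),u\rangle$ almost everywhere, and $g(u)$ is at most the mean of $g$ over $B(u,br)$. Using $g\ge0$ and \eqref{eq.parts} with $R=2br$, we obtain
\[
\max_{\|u\|\le br}g(u)\le Cr^{-d}\int_{B(0,2br)}g(u)\,\d u\le CrD_r(y).
\]
Hence, again by convexity, $g(ru)/r\le CD_r(y)\|u\|$ for $\|u\|\le b$. For $\|u\|>b$, we have $g(ru)/r\le2\ell\|u\|\le\|u\|^p/p$. Since $f=F-2f_2$, Jensen's inequality gives $\E f(y+r\zeta)-f(y)\le\E g(r\zeta)$ for centered $\zeta$. Consequently,
\[
Q_rf(y)\le\sup_{u}\big(g(ru)/r-\|u\|^p/p\big)\le CD_r(y)^q.
\]

\smallskip
\emph{Step 3: blow-up.} Let $\Psi_r:=Q_rf/D_r$, with $0/0:=0$. By \eqref{eq.pointwise}, $Q_rf=\Psi_rD_r$ and $\Psi_r\le CD_r^{q-1}\le C$. Fubini's theorem gives
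\begin{equation}\label{eq.fubini}
\frac1r\int_{\R^d}Q_rf\,\d\mu=\int_{\R^d}\int_{B(0,2b)}\Psi_r(x+rw)\rho(x+rw)\,\d w\,\sigma(\d x).
\end{equation}
For $r\le1$, the inner integral is at most $C(1+\|x\|)^{-d-1}$. This function is $\sigma$-integrable, because $D_1$ is bounded. It thus suffices to compute the limit of the inner integral for $\sigma$-almost every $x$.

Let $J$ be the jump set of $v:=(\nabla f_1,\nabla f_2)$, and note that $\sigma\le C|Dv|$. By (F2), for $\sigma$-almost every $x\notin J$,
\[
D_r(x+rw)\le r^{1-d}\sigma\big(B(x,4br)\big)\to0
\]
uniformly in $w\in B(0,2b)$. At these points, the inner integral tends to zero.

For every $x$, the functions $(f_i(x+r\,\cdot\,)-f_i(x))/r$ converge locally uniformly to $f_i'(x;\cdot\,)$. By (F1), both limits are linear, and hence $|f|_\Kink(x)=0$, for $\cH^{d-1}$-almost every $x\notin J$. Now let $x\in J$, with normal $n$. Then $f_i'(x;\cdot\,)$ is convex and has a constant gradient on each side of $n^\perp$. Therefore
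\[
f_i'(x;w)=\langle e_i,w\rangle+j_i\langle w,n\rangle^+
\]
with $j_1,j_2\ge0$ and $j_1+j_2>0$. With $j:=j_1-j_2$, we have $|f|_\Kink(x)=j^+\le2\ell$. By (F1),
\begin{equation}\label{eq.sigmaJ}
\sigma=(j_1+j_2)\,\cH^{d-1}\quad\text{on }J.
\end{equation}

Let $\psi_r:=(f(x+r\,\cdot\,)-f(x))/r$, so that $Q_rf(x+rw)=Q_1\psi_r(w)$. The functions $\psi_r$ are $\ell$-Lipschitz and converge locally uniformly. Since $p>1$,
\[
\sup_{u\in\R^d}\frac{|\psi_r(u)-f'(x;u)|}{1+\|u\|^p}\to0.
\]
As only $\|\zeta\|_p\le b$ matters, Step 1 gives $Q_rf(x+rw)\to\tau_j(\langle w,n\rangle)$.

The nonnegative measures $r^{1-d}\sigma(x+r\,\cdot\,)$ are the Laplacians of $(F(x+r\,\cdot\,)-F(x))/r$. They therefore converge vaguely to $(j_1+j_2)\cH^{d-1}$ restricted to $n^\perp$. For $\|w\|<2b$, this limit does not charge $\partial B(w,2b)$. Hence
\[
D_r(x+rw)\to(j_1+j_2)\,\omega(\langle w,n\rangle)>0,
\]
where $\omega(z)$ is the volume of a $(d-1)$-dimensional ball of radius $\sqrt{4b^2-z^2}$, and $\omega=1$ if $d=1$. The number $\omega(z)$ is also the $\cH^{d-1}$-measure of the slice $\{w\in B(0,2b)\,|\,\langle w,n\rangle=z\}$. By bounded convergence, the continuity of $\rho$, and \eqref{eq.profile}, the inner integral in \eqref{eq.fubini} tends to
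\[
\frac{\rho(x)}{j_1+j_2}\int_{B(0,2b)}\frac{\tau_j(\langle w,n\rangle)}{\omega(\langle w,n\rangle)}\,\d w
=\frac{\rho(x)}{j_1+j_2}\int_{-2b}^{2b}\tau_j(z)\,\d z
=\frac{\gamma_\cC\,\rho(x)\,|f|_\Kink(x)^\beta}{j_1+j_2}.
\]
Dominated convergence and \eqref{eq.sigmaJ} prove \eqref{eq.lagrange}, including $N(f)<\infty$.

\smallskip
\emph{Step 4: passage to balls.} Call a displacement admissible if its conditional law given $Y$ lies in $\cC$. Since $\cC$ is invariant under dilations, every admissible $\xi$ satisfies
\begin{equation}\label{eq.weak}
G(\xi)-\frac{\|\xi\|_p^p}{pr^{p-1}}\le r\int_{\R^d}Q_rf\,\d\mu=\big(S+o(1)\big)r^2.
\end{equation}
If $S=0$, take $r=\lambda\eps^{p/(p+1)}$, and let $\eps\downarrow0$ and then $\lambda\to\infty$. This proves \eqref{eq.kink} in that case.

Let $S>0$, and put $r_\eps:=(\eps^p/(2qS))^{1/(p+1)}$. Since $1+2q/p=\beta$, \eqref{eq.weak} gives
\[
U_\cC(\eps)\le\big(\beta S+o(1)\big)r_\eps^2.
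\]
For the lower bound, note that $Q_rf$ is a supremum of continuous functions, indexed by the laws in $\cC$ with $\|\zeta\|_p\le b$. By the Lindel\"of property, countably many of these laws suffice. For each $y$, select the first one that is within $r^2$ of the supremum, and dilate it by $r$. This defines an admissible displacement $\xi^r$ that attains equality in \eqref{eq.weak} up to $r^3$. With $k_r:=\|\xi^r\|_p^p/(pr^{p+1})$, we thus have
\[
G(\xi^r)=\big(S+k_r+o(1)\big)r^2.
\]
Apply \eqref{eq.weak} to $\xi^r$ with $\lambda r$ in place of $r$, for a fixed $\lambda>0$. This gives
\[
k_r\big(1-\lambda^{1-p}\big)\le S(\lambda^2-1)+o(1).
\]
Letting $r\downarrow0$, and then $\lambda\to1$ from either side, we find $k_r\to2S/(p-1)$. Hence
\[
\|\xi^r\|_p^p=\big(2qS+o(1)\big)r^{p+1},\qquad G(\xi^r)=\big(\beta S+o(1)\big)r^2.
\]
For fixed $\lambda<1$ and small $\eps$, the displacement $\xi^{\lambda r_\eps}$ therefore has norm at most $\eps$, and $U_\cC(\eps)\ge(\lambda^2\beta S+o(1))r_\eps^2$. Thus $U_\cC(\eps)/r_\eps^2\to\beta S$. Since $1-2/(p+1)=1/\beta$, this is \eqref{eq.kink}.
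\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.mart}]
By Theorem \ref{thm.mart}, there are $\lambda\in(0,1)$ and $\eps_0>0$ with $U_\sym\le\lambda U_\mart$ on $[0,\eps_0]$. Let $\ell$ be a Lipschitz constant of $f$. Since $p>2$, there is $c>0$ such that, for small $h$ and all $\eps\ge\eps_0$,
\[
\phi_h(\eps^2)\ge ch^{1-p/2}\eps^p\ge\ell\eps\ge U_\mart(\eps).
\]
Both suprema are thus finite and can be restricted to $[0,\eps_0]$. As $\phi\ge0$, it follows that $\cI^\sym(h)f-\mu f\le\lambda(\cI^\mart(h)f-\mu f)$. Hence
\[
\cI^\mart(h)f-\cI^\sym(h)f\ge(1-\lambda)\Big(U_\mart\big(\sqrt{v_0h}\big)-h\phi(v_0)\Big),
\]
and \eqref{eq.kink} gives the claim.
\end{proof}

\appendix
\section{An extreme point argument}\label{app}

The following proof is Lindenstrauss's argument for Lyapunov's convexity theorem \cite{Lin}, applied to a measure that may have atoms.

\begin{lemma}\label{lem.extreme}
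Let $f\in\Lip_p$, let $\xi$ be a displacement with values in $\{u_1,\dots,u_k\}$, and let $\psi_1,\dots,\psi_n$ be real functions on this set. There are a displacement $\xi'$ with values in the same set and a set $A'$ of at most $n$ atoms of $\mu$ such that $G(\xi')\ge G(\xi)$, $\E\psi_i(\xi')=\E\psi_i(\xi)$ for all $i$, and $\xi'$ is almost surely a function of $Y$ on $\{Y\notin A'\}$.
\end{lemma}

\begin{proof}
Describe such displacements by the conditional probabilities $w=(w_1,\dots,w_k)\in L_\infty(\mu;\R^k)$ of the $k$ values given $Y$. Those with the prescribed $n$ expectations form a nonempty, convex, weak$^*$ compact set. The gain is linear and weak$^*$ continuous on this set, so it is maximized at an extreme point $w$.

Let $B$ be the set of all $y$ for which $w(y)$ has at least two positive entries. Suppose that $B$ contains disjoint sets $B_0,\dots,B_n$ of positive measure. After shrinking them, we find $\delta>0$ and indices $i_l\ne j_l$ with $w_{i_l},w_{j_l}\ge\delta$ on $B_l$. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Some nontrivial linear combination $z$ of the $n+1$ functions $\id_{B_l}(e_{i_l}-e_{j_l})$ is annihilated by the $n$ constraints. Then $w\pm sz$ are both feasible for small $s>0$, which contradicts extremality. The support of $\mu(\,\cdot\cap B)$ therefore has at most $n$ points, and we take it as $A'$.
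\end{proof}

\end{document}
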